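\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\IB}{\mathsf{IB}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\sto}{\mathrel{{\ast}\mkern-5mu{\rightarrow}}}
\newcommand{\cto}{\mathrel{{\circ}\mkern-3mu{\rightarrow}}}
\newcommand{\qto}{\mathrel{{?}\mkern-3mu{\rightarrow}}}
\newcommand{\cc}{\mathrel{{\circ}\mkern-3mu{-}\mkern-3mu{\circ}}}

\title{A Short Proof of the POMIS Characterization:\\
Ancestral Graphs, Orderings and a Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

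\begin{document}
\maketitle

\begin{abstract}
Park and Lee proved that a set of variables is a possibly-optimal minimal
intervention set for a maximal ancestral graph exactly when it equals its
interventional border. We give a short proof from the definitions. First, the
border dominates the given set by averaging. Second, for any ordering of the
vertices, confounding each vertex with its first invisible child leaves the
ancestral graph unchanged. Third, in one linear model on the resulting diagram,
all noise cancels at the reward when the border is set, and some noise survives
under every competitor. The proof uses no separation criterion, no do-calculus
and no earlier characterization of minimal or possibly-optimal sets. The same
linear model gives Park and Lee's characterization for counterfactual actions.
We also deduce the correctness of their search over partial ancestral graphs.
\end{abstract}

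\section{Introduction}

An agent that can intervene on many variables has exponentially many actions to
compare. A causal graph rules out some of them before any reward is observed.
The sets of variables that remain are the \textit{possibly-optimal minimal
intervention sets} (POMISs). \citet{lee2018} characterized them for a known
causal diagram. \citet{park2026}, revising \citet{park2025}, did so for a
maximal ancestral graph (MAG), which determines the diagram only in part. Their
theorem says that $\mf X$ is a POMIS for a MAG $\mc M$ and a reward $Y$ if and
only if $\mf X$ equals its interventional border $\IB(\mc M,Y,\mf X)$. This is
the main theorem that we reprove.

In Park and Lee's proof, necessity rests on two m-separation statements in
manipulated MAGs and on the do-calculus of \citet{zhang2008a}. For sufficiency,
they build a causal diagram in rounds, and they show that it has the right MAG
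by analyzing how edges from different rounds can meet on a shortest inducing
path. They then invoke the theorem of \citet{lee2018}, whose proof builds a
model for each confounder and combines these models. Separate characterizations
of minimal intervention sets connect the pieces.

\paragraph{Contributions.}
We replace this chain by three independent steps.
\begin{itemize}
\item[$\triangleright$] \textbf{Dominance.} Solving the structural equations
inside the territory shows that the border is at least as good as $\mf X$
(Proposition~\ref{prop:dom}).
\item[$\triangleright$] \textbf{A diagram from an ordering.} A one-line rule
turns any ordering of the vertices into a diagram with MAG $\mc M$. One
shortcut on an inducing path verifies this (Proposition~\ref{prop:diagram}).
\item[$\triangleright$] \textbf{A linear model.} Strict optimality follows from
inspecting one coefficient of a linear form (Proposition~\ref{prop:linear}).
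The same model witnesses minimality.
\end{itemize}
The other two exact results on possible optimality in \citet{park2026}, for
counterfactual actions and for the search algorithm \textsf{IsPOMIS}, are
derived afterwards. Only the latter uses outside results. Their transportability
bounds are a separate subject and are not treated here.

\paragraph{Relation to earlier publications.}
All three theorems are due to \citet{park2026}. So is the plan of realizing the
territory in a diagram with the directed edges of $\mc M$, using each parent in
at most one added edge. Territories, borders and the averaging idea come from
\citet{lee2018}; Park and Lee average over structural equations in their
counterfactual section. Lemma~\ref{lem:edges} is essentially Lemma~9 of
\citet{zhang2008a}, and Lemma~\ref{lem:triangle} is essentially Lemma~6 of
\citet{jaber2019}. We prove both. Proposition~\ref{prop:diagram} extends
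Lemma~10 of \citet{zhang2008a}, which confounds a single edge. The linear model
combines the path rule of \citet{wright1934} with the device of letting each
confounder cancel against itself, familiar from the parity models of
\citet{shpitser2006}. For a known diagram with several rewards,
\citet{elahi2026} take a different route, through repeated projections.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:main} proves
the main theorem. Section~\ref{sec:ext} treats the two further results, and the
appendix holds the proof for \textsf{IsPOMIS}.

\section{Causal and Graphical Preliminaries}\label{sec:prelim}

\subsection{Structural Causal Models}

A \textit{causal diagram} $\mc G$ on a finite set $\mf V$ has directed and
bidirected edges and no directed cycle. Two vertices may be joined by an edge of
each kind. A structural causal model (SCM) \textit{conforms} to $\mc G$ if each
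$V$ is a function of its parents and of exogenous variables $\mf U_V$, and if
$\mf U_{\mf A}$ and $\mf U_{\mf B}$ are independent whenever $\mf A$ and $\mf B$
are disjoint sets with no bidirected edge between them. As in \citet{park2026},
the domains are part of the model, a mechanism may ignore an argument, and best
actions are assumed to exist.

Fix a reward $Y\in\mf V$. Intervention sets are subsets of
$\mf V\setminus\{Y\}$. We write $\mu_{\mf x}=\mathbb E[Y\mid do(\mf x)]$ and
$\mu_{\mf x^\ast}=\max_{\mf x}\mu_{\mf x}$, and $\mf x\cap\mf Z$ is the
restriction of $\mf x$ to $\mf Z$.

\subsection{Ancestral Graphs}

We write $A\sto B$ for any edge with an arrowhead at $B$, and say that it is
\textit{into} $B$. An interior vertex of a path is a \textit{collider} if both
of its edges on the path are into it. A path is \textit{inducing} if every
interior vertex is a collider and an ancestor of an endpoint. A \textit{MAG} is
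a graph of directed and bidirected edges that is
\begin{itemize}
\item \textit{ancestral}: no edge is into an ancestor of its other endpoint; and
\item \textit{maximal}: the endpoints of every inducing path are adjacent.
\end{itemize}
The \textit{MAG of} a diagram $\mc G$ joins two vertices when $\mc G$ has an
inducing path between them. The edge is $A\to B$ if $A$ is an ancestor of $B$ in
$\mc G$, and is bidirected if neither vertex is an ancestor of the other. An SCM
conforms to $\mc M$ if it conforms to a diagram whose MAG is $\mc M$.

\paragraph{Visibility.}
An edge $A\to B$ of a MAG is \textit{visible} \citep{zhang2008a} if it has a
\textit{witness}, that is, a path
\begin{align}\label{eq:witness}
V_0\sto V_1\bi\cdots\bi V_k=A,\qquad k\ge1,
\end{align}
where $V_1,\dots,V_k$ are parents of $B$, and $V_0\ne B$ is not adjacent to $B$.
All other edges, including the bidirected ones, are \textit{invisible}.
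Visibility is always evaluated in the full graph. Remark~\ref{rem:vis} checks
that this agrees with the wording used by Park and Lee.

\subsection{Possibly-Optimal Minimal Intervention Sets}

\begin{definition}[DMIS and POMIS \citep{park2026}]
A set $\mf X$ is a \textit{definitely minimal intervention set} (DMIS) for
$\langle\mc M,Y\rangle$ if, in some SCM conforming to $\mc M$, each
$\mf Z\subsetneq\mf X$ admits an $\mf x$ with
$\mu_{\mf x}\ne\mu_{\mf x\cap\mf Z}$. A DMIS $\mf X$ is a \textit{POMIS} if, in
some SCM conforming to $\mc M$, we have $\mu_{\mf x^\ast}>\mu_{\mf z^\ast}$ for
every other DMIS $\mf Z$.
\end{definition}

\begin{definition}[Territory and border \citep{park2026}]\label{def:terr}
Let $\mf H$ be the set of vertices with a directed path to $Y$ that avoids
$\mf X$; thus $Y\in\mf H$. For $A,B\in\mf H$, there is a \textit{step} from $B$
to $A$ if $B\to A$ or if an invisible edge joins them. The \textit{territory}
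$\mf T$ is the set of vertices reachable from $Y$ by steps. The
\textit{interventional border} $\IB(\mc M,Y,\mf X)$ is the set of parents of
$\mf T$ that lie outside $\mf T$.
\end{definition}

Park and Lee describe $\mf T$ as the least set containing $Y$ that is closed,
within $\mf H$, under descendants and under collider paths of invisible edges.
This is the same set, because one invisible edge is already such a path. A
\textit{search order} lists $\mf T$ so that $Y$ is first and every other vertex
is one step from an earlier one.

\section{Characterization of POMIS for MAGs}\label{sec:main}

\begin{theorem}[\citealp{park2026}]\label{thm:main}
A set $\mf X\subseteq\mf V\setminus\{Y\}$ is a POMIS for
$\langle\mc M,Y\rangle$ if and only if $\mf X=\IB(\mc M,Y,\mf X)$.
\end{theorem}

Fix any $\mf X$, let $\mf H$ and $\mf T$ be as in Definition~\ref{def:terr}, and
put $\mf W=\IB(\mc M,Y,\mf X)$. We will show that $\mf W$ is never worse than
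$\mf X$, and that $\mf W$ is always a POMIS.

\subsection{Dominance of the Border}

\begin{lemma}\label{lem:edges}
Let $\mc G$ have MAG $\mc M$. Every directed edge of $\mc G$ is in $\mc M$, and
the endpoints of every bidirected edge of $\mc G$ are joined by an invisible
edge of $\mc M$.
\end{lemma}
\begin{proof}
A single edge is an inducing path. So we only have to exclude that $\mc G$
contains $A\bi B$ while $A\to B$ has a witness \eqref{eq:witness} in $\mc M$.
Replace each edge of the witness by an inducing path of $\mc G$. Arrowheads are
kept: an inducing path that starts with $V\to C$ makes $V$ an ancestor of its
other endpoint, since $C$ cannot be an ancestor of $V$. Appending $A\bi B$ gives
a walk from $V_0$ to $B$ whose interior vertices are colliders and ancestors of
$V_0$ or $B$. Deleting its loops leaves an inducing path, although $V_0$ and $B$
are not adjacent.
\end{proof}

\begin{proposition}\label{prop:dom}
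In every SCM conforming to $\mc M$:
\begin{itemize}
\item[(a)] $\mu_{\mf z}=\mu_{\mf z\cap\mf W}$ whenever $\mf W\subseteq\mf Z$ and
$\mf Z\cap\mf T=\emptyset$;
\item[(b)] $\mu_{\mf x^\ast}\le\mu_{\mf w^\ast}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let the SCM conform to a diagram $\mc G$ with MAG $\mc M$. By
Lemma~\ref{lem:edges}, the parents of $\mf T$ in $\mc G$ lie in
$\mf T\cup\mf W$. Solving the equations of $\mf T$ gives
$Y=g(\mf W,\mf U_{\mf T})$, with the same $g$ under every intervention that
avoids $\mf T$. This proves (a), and shows that
$\mu_{\mf w}=\mathbb E\,g(\mf w,\mf U_{\mf T})$.

Let $\mf R=\mf H\setminus\mf T$. The parents of $\mf H$ lie in
$\mf H\cup\mf X$, so $\mf W\subseteq\mf R\cup\mf X$. No step leads from $\mf T$
to $\mf R$. By Lemma~\ref{lem:edges}, $\mc G$ therefore has neither a directed
nor a bidirected edge from $\mf T$ into $\mf R$. Under $do(\mf x)$, the value of
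$\mf W$ is thus a function of $\mf U_{\mf R}$, which is independent of
$\mf U_{\mf T}$. Hence $\mu_{\mf x}$ is an average of the numbers $\mu_{\mf w}$.
\end{proof}

\subsection{Constructing a Causal Diagram from an Ordering}

\begin{lemma}\label{lem:triangle}
Suppose that $\mc M$ contains $C\sto A\to B$ with $A\to B$ invisible. Then
$\mc M$ contains an edge $C\sto B$, which is invisible if $C\sto A$ is.
\end{lemma}
\begin{proof}
The edge $C\sto A$ is not a witness for $A\to B$, so $C$ is adjacent to $B$.
Their edge is into $B$, since $B\to C$ would make $A$ an ancestor of $C$.

Suppose that $C\sto A$ is invisible and that $C\to B$ has a witness
$V_0,\dots,V_k=C$. If $A$ lies on this path, the part up to $A$ is a witness for
$A\to B$. Otherwise, let $i$ be the largest index such that $V_i$ is not a
parent of $A$. It exists because $V_0\to A$ would be a witness for $A\to B$.
We claim that $V_i\bi A$. This is clear if $i=k$. If $i<k$, then $V_i$ is
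adjacent to $A$, as $V_i,\dots,V_k$ is not a witness for $C\to A$; and
$A\to V_i$ would make $V_{i+1}$ an ancestor of $V_i$. Now $V_0,\dots,V_i,A$ is a
witness for $A\to B$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:diagram}
Let $\prec$ be any linear order of $\mf V$. For each vertex $A$, let
$\varphi(A)$ be the first $B$ such that $A\to B$ is invisible in $\mc M$, if
there is one. Let $\mc G$ be obtained from $\mc M$ by adding all the edges
$A\bi\varphi(A)$. Then the MAG of $\mc G$ is $\mc M$.
\end{proposition}
\begin{proof}
The diagram $\mc G$ contains $\mc M$ and has the same directed edges. So it
suffices to show that the endpoints of an inducing path $p$ of $\mc G$ are
adjacent in $\mc M$. We use induction on the number of added edges on $p$. If
there are none, this is the maximality of $\mc M$.

Otherwise, choose an added edge $A\bi\varphi(A)$ on $p$ with $B=\varphi(A)$ as
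early as possible under $\prec$. Walk along $p$ from $B$ through $A$ to the end.
Let $C$ be the last vertex met for which $C\to B$ is an invisible edge of
$\mc M$; possibly $C=A$. If $C$ is an endpoint of $p$, replace the subpath
between $C$ and $B$ by $C\to B$.

If not, let $D$ be the vertex after $C$. The edge of $p$ between them is not
$C\bi\varphi(C)$: that would give $D=\varphi(C)\preceq B$, hence $D\prec B$,
against the choice of $B$. As $C$ is a collider, this edge is either an edge
$D\sto C$ of $\mc M$, or it is $D\bi\varphi(D)$, added beside an invisible
$D\to C$. Either way $\mc M$ has an edge $D\sto C$, which is invisible if $D$ is
interior to $p$. Lemma~\ref{lem:triangle} gives $D\sto B$ in $\mc M$. If $D$ is
interior, this edge is invisible, and so it is bidirected by the choice of $C$.
Replace the subpath between $D$ and $B$ by it.

In both cases the remaining interior vertices are still colliders, so the new
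path is inducing. It has lost $A\bi B$ and gained only an edge of $\mc M$.
\end{proof}

\begin{remark}\label{rem:vis}
Park and Lee call $A\to B$ visible when no represented model has an inducing
path between $A$ and $B$ that is into $A$. If $A\to B$ has a witness, the proof
of Lemma~\ref{lem:edges} excludes such a path, used in place of $A\bi B$. If it
has none, Proposition~\ref{prop:diagram} with $B$ first gives a diagram
containing $A\bi B$, and this edge persists in induced subgraphs. So the two
notions agree, also after restriction to $\mf H$.
\end{remark}

\subsection{Constructing a Linear SCM}

In this subsection $\mc G$ is any causal diagram. A \textit{cut} is a set $F$ of
directed edges. To \textit{play} $F$ is to choose a constant for each edge of
$F$, which the head of the edge receives in place of the value of its tail. For
the reward, $do(\mf z)$ is the same as playing the set $\out(\mf Z)$ of all
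directed edges with tail in $\mf Z$, with constants read from $\mf z$.

An \textit{$F$-path} is a directed path that ends at $Y$ and uses no edge of
$F$; length zero is allowed. Let $\mf H_F$ be the set of vertices at which an
$F$-path starts. Call $F$ \textit{tight} if $\mf H_F$ has a linear order $\prec$
in which every $A\ne Y$ is preceded by some $B$ such that $B\bi A$, or such that
$B\to A$ is an edge outside $F$.

\begin{proposition}\label{prop:linear}
Let $F$ be tight. There is an SCM conforming to $\mc G$, with finite domains and
binary reward, in which playing $F$ with all constants zero has mean reward $1$,
and every play of a cut $F'$ has mean reward at most $\frac12$ unless the
$F'$-paths are exactly the $F$-paths.
\end{proposition}
\begin{proof}
Number the directed edges and give the $i$th the weight $2^{2^i}$. The weight of
a path is the product of its edge weights. Distinct directed paths to $Y$ then
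have distinct powers of two as weights, so a set of such paths is determined by
its total weight. Let $q$ be a prime larger than the total weight of all of
them. Let $\tau(V)$ and $\tau'(V)$ be the total weights of the $F$-paths and of
the $F'$-paths that start at $V$.

\textbf{The model.} Work in the field $\mathbb F_q$ with independent uniform
noise variables. For $V\notin\mf H_F$, let $\xi_V=U_V$ be a private noise
variable. For $V\in\mf H_F$, start from $\xi_V=0$. Then, for each edge $B\bi A$
inside $\mf H_F$ with $B\prec A$, take a noise variable $U_{BA}$, add
$\tau(B)U_{BA}$ to $\xi_A$, and subtract $\tau(A)U_{BA}$ from $\xi_B$. With
$\lambda_{PV}$ the weight of $P\to V$, set
\begin{align*}
V=\sum_{P\to V}\lambda_{PV}P+\xi_V\quad(V\ne Y),\qquad
Y=\mathbf 1\{S=0\},\qquad S=\sum_{P\to Y}\lambda_{PY}P+\xi_Y .
\end{align*}
When $F'$ is played, repeated substitution gives $S=c+\sum_V\tau'(V)\xi_V$,
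where $c$ is a linear function of the chosen constants. That is,
\begin{align}\label{eq:S}
S=c+\sum_{V\notin\mf H_F}\tau'(V)\,U_V
 +\sum_{B\bi A}\bigl(\tau(B)\tau'(A)-\tau(A)\tau'(B)\bigr)U_{BA}.
\end{align}

\textbf{The comparison.} If $F'=F$ and the constants are zero, every term of
\eqref{eq:S} vanishes, so $Y=1$. Suppose now that the two sets of paths differ,
so that $\tau'\ne\tau$. It suffices to find a noise variable with nonzero
coefficient, for then $S$ is uniform and the mean reward is $1/q$.

If $\tau'(V)\ne\tau(V)=0$ for some $V\notin\mf H_F$, take $U_V$. Otherwise let
$A$ be the first vertex of $\mf H_F$ with $\tau'(A)\ne\tau(A)$. Then $A\ne Y$,
so tightness supplies $B\prec A$. Since $\tau'(B)=\tau(B)$, the two cuts leave
the same paths from $B$. If $B\to A$ were an edge outside $F$, it would begin
one of these paths, and so lie outside $F'$ as well. The two cuts would then
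leave the same paths from $A$, which is false. Hence $B\bi A$, and $U_{BA}$ has
coefficient $\tau(B)\bigl(\tau'(A)-\tau(A)\bigr)$. Both factors are nonzero
integers of absolute value less than $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
List $\mf T$ in a search order, followed by the other vertices, and let $\mc G$
be the diagram of Proposition~\ref{prop:diagram} for this order. Put
$F=\out(\mf W)$. A directed path can enter $\mf T$ only from $\mf W$, so the
$F$-paths are the directed paths to $Y$ inside $\mf T$. Every vertex of $\mf T$
starts one, because its directed path to $Y$ in $\mf H$ consists of steps. Thus
$\mf H_F=\mf T$.

The cut $F$ is tight. Indeed, each $A\in\mf T\setminus\{Y\}$ is one step from an
earlier $B$. If the edge is $B\to A$ or $B\bi A$, we are done. Otherwise it is
an invisible $A\to B$. Then $\varphi(A)\preceq B\prec A$, and $\mc G$ contains
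$\varphi(A)\bi A$.

Take the SCM of Proposition~\ref{prop:linear}. It conforms to $\mc M$ and has
$\mu_{\mf w^\ast}=1$. Suppose that $\mu_{\mf z^\ast}>\frac12$ in this SCM, so
that the $\out(\mf Z)$-paths are exactly the $F$-paths. Every vertex of $\mf T$
starts such a path, so $\mf Z\cap\mf T=\emptyset$. A vertex of
$\mf W\setminus\mf Z$ would start one through its child in $\mf T$, so
$\mf W\subseteq\mf Z$. In particular, every proper subset of $\mf W$ has best
mean at most $\frac12$, and $\mf W$ is a DMIS. Moreover, if $\mf Z\ne\mf W$,
then $\mf Z$ is not a DMIS, by Proposition~\ref{prop:dom}(a). Hence $\mf W$ is a
POMIS.

If $\mf X=\mf W$, it follows that $\mf X$ is a POMIS. If $\mf X\ne\mf W$, then
by Proposition~\ref{prop:dom}(b) the set $\mf X$ never strictly beats the DMIS
$\mf W$, so it is not a POMIS.
\end{proof}

\begin{example}[\textbf{Five variables}]
The running MAG of \citet{park2026} has the edges $A\to B\to D$ and
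$A\to C\to D$, and an edge from each of these four vertices to $Y$. The edges
into $Y$ are invisible. For $\mf X=\{A,B\}$ the territory is $\{Y,C,D\}$, and
$\varphi$ sends all four vertices to $Y$. Unit weights and $q=5$ are enough
here:
\begin{gather*}
A=U_A,\qquad B=A+U_B,\qquad C=A+U_{YC},\qquad D=B+C+U_{YD},\\
S=A+B+C+D-2U_{YC}-U_{YD}.
\end{gather*}
Intervening on $C$ or $D$ leaves $U_{YC}$ in $S$. Otherwise $S=3A+2B$, which is
constant only when both $A$ and $B$ are set.
\end{example}

\section{Counterfactual Actions and Markov Equivalence}\label{sec:ext}

\subsection{Graphical Characterization of CTF-POMISs}

\citet{park2026} specify a counterfactual action on a diagram $\mc G$ by the
parent inputs that it fixes, each with its own value. In our terms, this is a
cut. Two cuts are \textit{equivalent} if each play of either is matched by a
play of the other that gives the same reward on every unit of every conforming
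SCM. A cut is a \textit{CTF-POMIS} if, in some conforming SCM with finite
domains, its best play strictly beats the best play of every non-equivalent cut.

Let $\mc H_F$ be the subgraph on $\mf H_F$ with the edges of $F$ deleted. In
this subsection, $\mf T$ is the set reached from $Y$ in $\mc H_F$ along
bidirected edges and forward along directed edges. The border $\IB(\mc H_F,Y)$
is the set of parents of $\mf T$ in $\mc H_F$ that lie outside $\mf T$.

\begin{theorem}[\citealp{park2026}]\label{thm:ctf}
A cut $F$ is a CTF-POMIS if and only if $\IB(\mc H_F,Y)=\emptyset$.
\end{theorem}
\begin{proof}
Let $F^+$ consist of $F$ and all directed edges that enter $\mf T$ from outside.
An $F$-path that starts in $\mf T$ stays there, so $\mf H_{F^+}=\mf T$. The
order in which $\mf T$ is reached shows that $F^+$ is tight. Take the SCM of
Proposition~\ref{prop:linear} for $F^+$.

If the border is empty, then $F=F^+$. A cut $F'$ with the same paths as $F$ has
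$\mf H_{F'}=\mf H_F$ and contains the same edges with head in this set, so it is
equivalent to $F$. The SCM therefore shows that $F$ is a CTF-POMIS.

If the border is nonempty, some $F$-path is not an $F^+$-path, and the SCM shows
that the two cuts are not equivalent. Now play $F$ in any conforming SCM, and
put $\mf R=\mf H_F\setminus\mf T$. No edge of $\mc H_F$ leads from $\mf T$ into
$\mf R$. So the values sent along $F^+\setminus F$ are functions of
$\mf U_{\mf R}$, which is independent of $\mf U_{\mf T}$. The mean reward is
then an average of means of plays of $F^+$, and $F$ never strictly beats $F^+$.
\end{proof}

\subsection{Searching over Represented MAGs}

A partial ancestral graph (PAG) $\mc P$ represents a Markov equivalence class
$[\mc P]$ of MAGs, with a circle at each edge end whose mark varies in the
class. A path is \textit{possibly directed} if each of its edges, read forward,
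is $\to$, $\cto$ or $\cc$.

A \textit{local transformation} at a vertex $A$ \citep{wang2023} turns the
circles at $A$ into arrowheads on the edges to a chosen set $\mf C$ of
neighbors, and into tails on the other edges. It is \textit{valid} if some
currently represented MAG agrees with it. It is followed by closure under the
orientation rules of \citet{wang2023}. Call $\mc Q$ a \textit{refinement} if it
arises from $\mc P$ by such valid moves, and let $[\mc Q]$ be the set of MAGs in
$[\mc P]$ that agree with the choices made. An edge of $\mc Q$ is visible if it
is directed and is visible in every MAG of $[\mc Q]$. With possibly directed
paths in the definition of $\mf H$, Definition~\ref{def:terr} then defines
$\IB(\mc Q,Y,\mf X)$.

The algorithm \textsf{IsPOMIS} of \citet{park2026} first checks that each
$A\in\mf X$ has a possibly directed path to $Y$ avoiding
$\mf X\setminus\{A\}$. It then visits the vertices $A\in\mf X\cup\{Y\}$ in a
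fixed order and branches over the valid local transformations at $A$. A branch
is kept only if, in the graph before the transformation, $A$ has a possibly
directed path to $Y$ avoiding $\mf C\cup(\mf X\setminus\{A\})$. The algorithm
accepts if some branch ends in a refinement with $\IB(\mc Q,Y,\mf X)=\mf X$.

\begin{theorem}[\citealp{park2026}]\label{thm:pag}
\textsf{IsPOMIS} accepts $\mf X$ if and only if $\mf X$ is a POMIS for some MAG
in $[\mc P]$.
\end{theorem}

Appendix~\ref{app} deduces this from Theorem~\ref{thm:main}. The deduction keeps
Park and Lee's plan of rooting each circle component. It needs one lemma on
visibility in place of two, and its comparison of $\mc Q$ with a MAG assumes
nothing about paths from $\mf X$ or about the marks at $Y$.

\section{Conclusion}

The order in which the territory is found does two jobs. It tells us which
invisible edges to confound, and its first vertex affected by a competing
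intervention locates a noise term that fails to cancel. Together with one
averaging step, this proves the characterization for MAGs. The weights in the
linear model were chosen for a short proof, and we have not tried to make its
domains small.

\appendix
\section{Supporting Results for Markov Equivalence}\label{app}

\subsection{Background Results}

We write $A\qto B$ for $A\to B$ or $A\cto B$. A \textit{circle component} is a
connected component of the graph of $\cc$ edges. Every refinement $\mc Q$ has
the following properties, by Theorem~1 and Lemma~16.1 of \citet{wang2023}; for
$\mc P$ itself see \citet{zhang2008b}. Park and Lee use the same background.
\begin{itemize}
\item[(P1)] Every edge is $\to$, $\bi$, $\cto$ or $\cc$, and every tail and
arrowhead of $\mc Q$ is shared by all MAGs in $[\mc Q]$.
\item[(P2)] Let $V_0\sto V_1\bi\cdots\bi V_i\qto B$ be a path, with $V_0$ not
adjacent to $B$ and $V_j\to B$ for $1\le j<i$. Then $V_i\to B$. (This is closure
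under the rules $\mc R_1$ and $\mc R_4'$.)
\item[(P3)] Let $A\sto B$, and let an edge between $B$ and $C$ have a circle at
$B$. Then $A\sto C$. If moreover $A\to B$, then $A\qto C$.
\item[(P4)] Circle components are chordal. Turning every $\cto$ into $\to$, and
orienting each circle component acyclically without unshielded colliders, gives
a MAG in $[\mc Q]$.
\end{itemize}
Maximum cardinality search, started at any vertex of a connected chordal graph,
orders the graph so that the earlier neighbors of each later vertex form a
nonempty clique \citep{tarjan1984}. So for any choice of one \textit{root} in
each circle component, (P4) gives a MAG in $[\mc Q]$ in which every vertex is
reached from its root by a directed path inside its component. We call this MAG
a \textit{rooted completion}.

\subsection{Omitted Proofs}

\begin{lemma}[cf.\ \citealp{zhang2006}, Lemma~3.3.2]\label{lem:module}
Let $A\sto B$ in $\mc Q$, and let $\mf K$ be the circle component of $B$. Then
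$A\notin\mf K$, and either $A\bi S$ for all $S\in\mf K$ or $A\qto S$ for all
$S\in\mf K$.
\end{lemma}
\begin{proof}
By (P3), the arrowhead propagates along paths of $\cc$ edges from $B$. Such a
path cannot reach $A$, since its last edge would carry an arrowhead. If
$A\qto S$ and $A\bi S'$ with $S,S'\in\mf K$, a completion rooted at $S$ would
not be ancestral.
\end{proof}

\begin{lemma}\label{lem:root}
Let $R$ be a root of a rooted completion $\mc M$, let $R\sto B$ be invisible in
$\mc Q$, and let $S$ lie in the circle component $\mf K$ of $B$. Then $R$ and
$S$ are joined by an invisible edge of $\mc M$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:module}, $R\sto S$. Suppose that $R\to S$ is visible in
$\mc M$, and take a shortest witness $V_0\sto V_1\bi\cdots\bi V_k=R$. Its
bidirected edges are edges of $\mc Q$. The arrowhead at $V_1$ on the first edge
is also in $\mc Q$. Otherwise $V_0\cc V_1$, which for $k=1$ contradicts that $R$
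is a root, and for $k>1$ gives $V_0\bi V_2$ by Lemma~\ref{lem:module}, and hence
a shorter witness.

We use Lemma~\ref{lem:module} to move this witness from $S$ to $B$. We have
$V_k\notin\mf K$. Also $V_i\notin\mf K$ for $1\le i<k$, since otherwise
$V_{i+1}\bi S$. So each of $V_1,\dots,V_k$ has an edge $\qto$ to every vertex of
$\mf K$. As $V_0\sto V_1$, it follows that $V_0\notin\mf K$. An edge between
$V_0$ and $B$ would be into $B$ in the ancestral graph $\mc M$, because
$V_0\sto V_1\to B$. It would then be into $B$ in $\mc Q$, making $V_0$ adjacent
to $S$. Thus $V_0$ is not adjacent to $B$, and (P2) gives $V_i\to B$ in $\mc Q$
for $i=1,\dots,k$ in turn. So $R\to B$ is an edge of $\mc Q$ with a witness in
every MAG of $[\mc Q]$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:terminal}
Let $\mc Q$ be a refinement with no circle at any vertex of $\mf X$. Then
$\IB(\mc Q,Y,\mf X)=\mf X$ if and only if $\IB(\mc M,Y,\mf X)=\mf X$ for some
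$\mc M\in[\mc Q]$.
\end{proposition}
\begin{proof}
Let $\mf H_{\mc D}$ and $\mf T_{\mc D}$ be the sets of
Definition~\ref{def:terr} for a refinement or MAG $\mc D$. Then
\begin{align}\label{eq:TH}
\IB(\mc D,Y,\mf X)\subseteq\mf X\iff\mf T_{\mc D}=\mf H_{\mc D}.
\end{align}
Indeed, the parents of $\mf H_{\mc D}$ lie in $\mf H_{\mc D}\cup\mf X$.
Conversely, a possibly directed path in $\mf H_{\mc D}$ can enter
$\mf T_{\mc D}$ only by a visible edge, whose tail is a border vertex outside
$\mf X$.

\textbf{(If)} We have $\mf H_{\mc M}\subseteq\mf H_{\mc Q}$, and edges visible in
$\mc Q$ are visible in $\mc M$. So steps of $\mc M$ are steps of $\mc Q$, and
$\mf H_{\mc M}=\mf T_{\mc M}\subseteq\mf T_{\mc Q}$. Given $V\in\mf H_{\mc Q}$,
take a shortest possibly directed path from $V$ to $Y$ avoiding $\mf X$. By
(P3), a directed edge on it can be followed only by a directed edge. So the path
consists of invisible edges followed by a directed path, which starts in
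$\mf H_{\mc M}$. Hence $V\in\mf T_{\mc Q}$. Finally, each $X\in\mf X$ has a child
in $\mf T_{\mc M}$, and this edge is directed in $\mc Q$ because there is no
circle at $X$. Now apply \eqref{eq:TH}.

\textbf{(Only if)} The set $\mf H_{\mc Q}=\mf T_{\mc Q}$ is a union of circle
components, since no $\cc$ edge meets $\mf X$. List it in a search order, root
each of its components at its first vertex, and root the other components
arbitrarily. Let $\mc M$ be a rooted completion, and let $r(V)$ be the root of
the component of $V$. Note that $r(Y)=Y$.

First, $r(V)\in\mf H_{\mc M}$ for all $V\in\mf H_{\mc Q}$. Use induction on the
length of a possibly directed path $V,V',\dots,Y$ avoiding $\mf X$. Either
$r(V)=r(V')$, or $V\qto V'$ and $\mc M$ contains
$r(V)\to\cdots\to V\to r(V')$ by Lemma~\ref{lem:module}.

Next, every root $R\in\mf H_{\mc Q}$ lies in $\mf T_{\mc M}$, by induction along
the search order. If $R\ne Y$, it is one step from an earlier $B$ in another
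component, and $r(B)\in\mf T_{\mc M}$. If $B\qto R$, the path
$r(B)\to\cdots\to B\to R$ consists of steps of $\mc M$. Otherwise $R\sto B$ is
invisible, and Lemma~\ref{lem:root} gives a step of $\mc M$ from $r(B)$ to $R$.

Each $V\in\mf H_{\mc M}$ is reached from $r(V)$ by a directed path in
$\mf H_{\mc M}$, so $\mf T_{\mc M}=\mf H_{\mc M}$. Each $X\in\mf X$ has a child
$V\in\mf H_{\mc Q}$ in $\mc Q$, so $X\to r(V)$ in $\mc M$ by
Lemma~\ref{lem:module}. Again apply \eqref{eq:TH}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pag}]
The search tree is finite, and every completed branch ends in a refinement with
no circle at $\mf X$. If the algorithm accepts, then $\mf X$ is a POMIS for some
MAG in $[\mc P]$, by Proposition~\ref{prop:terminal} and
Theorem~\ref{thm:main}.

Conversely, let $\mf X$ be a POMIS for $\mc M\in[\mc P]$, so that
$\IB(\mc M,Y,\mf X)=\mf X$. Follow the branch whose choices agree with $\mc M$;
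these choices are valid. In $\mc M$, each $A\in\mf X\cup\{Y\}$ has a directed
path to $Y$ whose other vertices lie in the territory. This path avoids
$\mf X\setminus\{A\}$. It also avoids $\mf C$, because no descendant of $A$ has
an edge into $A$. So all path tests are passed, and the final test is passed by
Proposition~\ref{prop:terminal}.
\end{proof}

\end{document}
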